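\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\mathop{\mathrm{dist}}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Samp}{\mathrm{Samp}}
\newcommand{\Sm}{\mathrm{SS}}
\newcommand{\avg}{\mathop{\mathrm{avg}}\nolimits}
\newcommand{\osc}{\mathop{\mathrm{osc}}\nolimits}

\title{A Hardy-Norm Characterization of Adaptive Privacy Budgeting\\
for Distance-Based Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
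We study how much accuracy can be obtained from the adaptive privacy budgeting
framework of Liang and Yi. Each of $n$ users has a budget $B$ under local
concentrated geo-privacy. An analyst makes $m$ queries, one per data component,
and each query asks for the mean of a function $F$ of a distance. The distances
are independent, with unknown bounded densities on $[0,1]$. For every integrable
$F$ and all $1\le B\le m^2$, we determine up to absolute constants the minimax
error of protocols that apply component-wise mechanisms under a privacy filter.
The role usually played by the Lipschitz constant is taken by the Hardy space
norm of the derivative plus the \emph{average} smooth sensitivity. If in addition
$m\ge n$, the Hardy norm alone suffices, and no local protocol with the same
privacy guarantee improves on it by more than a constant factor. For range
counting, a budget of $\Theta(m\log^2 n+\sqrt{mn}+n^{2/3})$ is necessary and
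sufficient in this framework to match the sampling error. Both counting by
iterative elimination and any allocation fixed in advance need $\Omega(m\sqrt n)$.
\end{abstract}

\section{Introduction}
Geo-privacy \cite{CABP13} and its concentrated version, CGP \cite{LY23}, allow two
inputs to be distinguished to a degree that grows with their distance. In the
local model, this means that a cheap and very noisy report can already show that
a distant user is irrelevant to a query. Liang and Yi \cite{LY26} built a budgeting
framework on this observation. Users are measured in rounds and are eliminated
once their role is clear, and a privacy filter carries the unspent budget over to
later queries. Their experiments show substantial gains, but they give no lower
bounds, and they ask whether smooth sensitivity could increase the savings. This
leads to the following question: \textit{If the analyst spends the budgets as well
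as possible, which property of a query determines its error?}

We consider queries that ask for the mean of $F(\phi(x))$, where $\phi$ is
$1$-Lipschitz. Range counting and Gaussian kernel density estimation (KDE), the
two aggregate queries of \cite{LY26}, have this form. We assume that the data are
independent and that $\phi$ has a bounded density on $[0,1]$. Throughout, let
\[
\tau:=\sqrt{m/(nB)}.
\]
If the budget is split evenly among the $m$ queries, the basic Gaussian mechanism
estimates the mean of a function $G$ with noise of order $\tau\|G'\|_\infty$. We show that
adaptive budgeting replaces $\|G'\|_\infty$ by
\begin{equation}\label{eq:intro}
\|G'\|_{H^1}+\int_0^1\Sm_{1/\sqrt B}\,G(t)\,dt,
\end{equation}
where $H^1$ is the real Hardy space and $\Sm_rG$ is the smooth sensitivity at
distance scale $r$. For example, a peak of height $1$ and width
$w\ge1/\sqrt B$ has Lipschitz constant of order $1/w$, while \eqref{eq:intro} is $O(1)$. The
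result (Theorem~\ref{thm:main}) has three components:
\begin{enumerate}
\item A budgeting algorithm (Theorem~\ref{thm:upper}) that attains \eqref{eq:intro}
for $1\le B\le m^2$. It uses only Gaussian mechanisms, and no user ever runs out of
budget. A general $F$ is first approximated in $L^1$ by a Lipschitz $G$.
\item A matching lower bound for \emph{each} $F$ (Theorem~\ref{thm:lower}). It holds
for all protocols that adaptively compose component-wise CGP mechanisms, Gaussian
or not, with arbitrary interaction across users.
\item A lower bound in terms of the Hardy norm for \emph{all} local CGP protocols
(Theorem~\ref{thm:lower}), including those that keep secret state or use all
components jointly. Hence the framework of \cite{LY26} loses only a constant factor
when $B\ge1$ and $m\ge\max(n,\sqrt B)$.
\end{enumerate}
In Section~\ref{sec:app} we apply these results to range counting, where we also
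remove the restriction $B\le m^2$. The budget needed to estimate the mass of a
half-space in every query with error $O(1/\sqrt n)$, the error without privacy, is
as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Counting by iterative elimination \cite{LY26} & $\Omega(m\sqrt n)$\\
Any allocation fixed in advance & $\Omega(m\sqrt n)$\\
Optimal adaptive budgeting & $\Theta(m\log^2n+\sqrt{mn}+n^{2/3})$\\
Any local CGP protocol & $\Omega(m\log^2 n)$\\
\hline
\end{tabular}
\end{center}
Our lower bounds concern population means, while the upper bound also holds for
the empirical averages used in \cite{LY26}. We have not optimized the constants.
Three technical lemmas are proved in the Appendix.

\section{Related Work}
Privacy filters were introduced in \cite{RRUV16}, developed for R\'enyi privacy in
\cite{FZ21}, and extended to metric spaces and many users in \cite{LY26}. Smooth
sensitivity is due to \cite{NRS07} and was adapted to geo-privacy in \cite{LY24}.
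There the noise adapts to the input while the budget stays fixed. Here the spending
adapts as well.

Our algorithm is related to nested simulation, where repeated noisy samples play
the role of privacy budget. For a step function, Broadie, Du and Moallemi
\cite{BDM11} concentrate the samples near the threshold. Giles and Haji-Ali
\cite{GH19} combine this with multilevel Monte Carlo to reach error $\gamma$ at cost
$O(\gamma^{-2}\log^2(1/\gamma))$. The idea of combining elimination with multilevel
subsampling is theirs, and our term $\tau\log(1/\tau)$ for range counting is the
counterpart of their bound. Upper and lower bounds for related adaptive sampling
problems appear in \cite{LV21,WBHJT22,Curv27}. These works fix the observation model.
In our setting the analyst designs the mechanisms, each user has a hard budget
shared by all queries, and the bounds match for every function $F$.

The duality between a best estimator and a hardest pair of distributions goes back
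to \cite{DL91}, and was used for local differential privacy in \cite{RS20}. Fisher
information bounds for interactive local protocols appear in \cite{BCO20}.
Inequalities like our Lemma~\ref{lm:hardy} are known in the theory of Schr\"odinger
operators \cite{MV05}, and we include a short proof of the version we need.

\section{Preliminaries}
\subsection{Definitions, Notation and Mechanisms}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if
$a\lesssim b\lesssim a$. Integrals and $L^p$ norms are over $[0,1]$ unless stated
otherwise. For an interval $I$, $\avg_I W$ is the average of $W$ over $I$, and
$\osc_IW:=\avg_I|W-\avg_IW|$.

\begin{definition}[CGP \cite{LY23}]
A mechanism $M$ on a metric space is $\rho$-CGP if its R\'enyi divergences satisfy
$D_\alpha(M(x)\|M(x'))\le\alpha\rho\dist(x,x')^2$ for all $x,x'$ and all $\alpha>1$.
\end{definition}
Adding $\mathcal N(0,\sigma^2)$ to a $1$-Lipschitz function is
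$1/(2\sigma^2)$-CGP \cite{LY23}.

User $i\in[n]$ holds $x_i\in U_1\times\dots\times U_m$, with the metric
$\dist_\infty(x,x')=\max_l\dist_l(x(l),x'(l))$. A protocol consists of an arbitrary
bounded number of messages. The analyst chooses each sender based on the transcript
so far. The final transcript $Z$ includes the analyst's coins. We distinguish three
classes of protocols.
\begin{enumerate}
\item In a \emph{local CGP protocol}, a message may depend on the transcript, on all
of the sender's data, and on the sender's secret coins. For each $i$ and any
fixed data of the other users, $x_i\mapsto Z$ must be $B$-CGP.
\item In a \emph{budgeting protocol}, the analyst repeatedly chooses $i$, $l$, $\rho$
and a $\rho$-CGP mechanism on $U_l$. User $i$ applies it to $x_i(l)$ with fresh
randomness and is charged $\rho$. No user's total charge ever exceeds $B$. This is
the framework of \cite[Section 5]{LY26}.
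\item A \emph{fixed allocation} is a budgeting protocol in which the total charge on
$x_i(l)$ never exceeds a number $\rho_{il}$ chosen in advance, where
$\sum_l\rho_{il}\le B$.
\end{enumerate}

\begin{fact}[CGP filter \cite{LY26}]\label{ft:filter}
Every budgeting protocol is a local CGP protocol.
\end{fact}

\paragraph{The estimation problem.}
Let $U_l=[0,1]$ and $F\in L^1[0,1]$. The values $x_i(l)$ are independent, and
$x_i(l)$ has an unknown density $f_l\le2$. From $Z$, the analyst computes estimates
$\hat\mu_1,\dots,\hat\mu_m$. The error of the protocol is
\[
\sup_{f_1,\dots,f_m}\ \max_{l\in[m]}\ \E\Big|\hat\mu_l-\int Ff_l\Big|.
\]
Its infimum over the three classes is denoted by
$\Err_{\rm any}\le\Err_{\rm bud}\le\Err_{\rm fix}$. We write $\Samp(F,n)$ for the
error of the non-private estimates $\frac1n\sum_iF(x_i(l))$.

For general spaces $U_l$ with $1$-Lipschitz maps $\phi_l:U_l\to[0,1]$, our algorithm
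is simply run on $\phi_l(x_i(l))$. The lower bounds carry over whenever $\phi_l$ maps
some subset of $U_l$ isometrically onto $[0,1]$. Examples are the (shifted) signed
distance to a hyperplane and the distance to a point. The unit of length is thus
the extent of the data.

\subsection{Bump Sensitivity}
\begin{definition}
A \emph{bump} on a compact interval $I\subset\R$ of positive length is a
$(1/|I|)$-Lipschitz function $\psi:\R\to\R$ that vanishes outside $I$. It is an
\emph{$r$-bump} if $|I|\ge r$. The \emph{bump sensitivity} $S_r(G)$ is the infimum of
$\sum_{k\ge1}|a_k|$ over all finite representations
$G=a_0+\sum_{k\ge1}a_k\psi_k$ on $[0,1]$ by $r$-bumps. Let
\[
K_r(F,\tau):=\inf_G\big\{\|F-G\|_1+\tau S_r(G)\big\}.
\]
\end{definition}
Every bump satisfies $|\psi|\le1/2$. Also, $S_r(G)\le2\|G'\|_\infty$ for $r\le1$, as
one sees by extending $G-G(1/2)$ so that it vanishes outside $[-1/2,3/2]$.

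The derivatives of bumps are exactly the \emph{atoms} of harmonic analysis:
mean-zero functions supported on an interval $I$ and bounded by $1/|I|$. We define
$\|h\|_{H^1}$ as the infimum of $\sum|a_k|$ over countable representations
$h=\sum a_kb_k$ on $[0,1]$ by atoms $b_k$. By \cite{Coi74}, this is equivalent to the
usual norm of the real Hardy space restricted to $[0,1]$. The smooth sensitivity of
a Lipschitz function $G$ is
\[
\Sm_rG(t):=\mathop{\rm ess\,sup}_{s\in[0,1]}\ e^{-|t-s|/r}|G'(s)|.
\]

\begin{lemma}\label{lm:equiv}
The following hold, with $G$ ranging over Lipschitz functions.
\begin{enumerate}
\item $S_r(G)\asymp\|G'\|_{H^1}+\|\Sm_rG\|_1$ for $0<r\le1$.
\item $K_0(F,\tau)=\inf_G\{\|F-G\|_1+\tau\|G'\|_{H^1}\}$, and
$K_r(F,\tau)\le2K_0(F,\tau)$ for $r\le\tau$.
\end{enumerate}
\end{lemma}

We can now state the main result.
\begin{theorem}\label{thm:main}
Let $F\in L^1[0,1]$, $n,m\ge1$ and $1\le B\le m^2$. With $G$ ranging over Lipschitz
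functions,
\[
\Err_{\rm bud}\asymp\Samp(F,n)+\inf_G\Big\{\|F-G\|_1+
\tau\big(\|G'\|_{H^1}+\|\Sm_{1/\sqrt B}\,G\|_1\big)\Big\}.
\]
If moreover $m\ge n$, then
\[
\Err_{\rm any}\asymp\Err_{\rm bud}\asymp
\Samp(F,n)+\inf_G\big\{\|F-G\|_1+\tau\|G'\|_{H^1}\big\}.
\]
\end{theorem}
This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} together with
Lemma~\ref{lm:equiv}, since $m\ge n$ is equivalent to $1/\sqrt B\le\tau$.

\section{The Budgeting Algorithm}
\subsection{Probing One Bump via Elimination}
The basic step estimates $\psi(t)$ for a single bump $\psi$ on $I$ and a single user
with value $t$. It eliminates users who appear to be far from $I$, at finer and finer
scales. The tests do not need high confidence. Every user in $I$ survives with the
same known probability, so we can correct for the mistakes exactly. Below, $\Phi$ is
the standard normal distribution function.

\begin{algorithm}[h]
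\caption{$\mathrm{Probe}(\psi,I)$ at a user with value $t$}\label{algo:probe}
\begin{algorithmic}[1]
\State $\sigma_j\gets2^j|I|$ for $j\ge0$;\quad $J\gets\min\{j\ge0:\sigma_j\ge1\}$;\quad
$q\gets\prod_{j=0}^J\Phi(j+1)$
\For{$j=J,J-1,\dots,0$}
\State user releases $y_j\gets\dist(t,I)+\mathcal N(0,\sigma_j^2)$
\If{$y_j>(j+1)\sigma_j$} \Return $0$
\EndIf
\EndFor
\State user releases $y\gets\psi(t)+\mathcal N(0,1)$
\State \Return $y/q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:probe}
Let $w=|I|$. The output $Y$ and total charge $V$ of Algorithm~\ref{algo:probe} satisfy
\[
\E_tY=\psi(t),\qquad V\le\frac2{w^2},\qquad
\int\E_tV\,dt\le\frac{21}w,\qquad\int\E_tY^2\,dt\le10w.
\]
\end{lemma}
\begin{proof}
If $t\in I$, the user passes all tests with probability $q$. Otherwise $\psi(t)=0$.
In both cases $\E_tY=\psi(t)$. Test $j$ costs $1/(2\sigma_j^2)$ and the last release
costs $1/(2w^2)$, so $V\le2/w^2$.

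For a standard normal $N$, the probability that $y_j\le(j+1)\sigma_j$, integrated
over $t$, is at most
\[
w+2\sigma_j\E(j+1-N)_+\le(2j+5)\sigma_j.
\]
Hence test $j<J$ is reached with integrated probability at most $2(2j+7)\sigma_j$.
The same bound holds for $j=J$ because $\sigma_J\ge1$. The last release is reached
with integrated probability at most $5w$. Therefore
$\int\E_tV\le\sum_{j\ge0}(2j+7)/\sigma_j+5/(2w)\le21/w$. Finally,
$q\ge1-\sum_{j\ge1}(1-\Phi(j))\ge0.8$, so
$\int\E_tY^2\le5w\cdot(5/4)/q^2\le10w$.
\end{proof}
The product of the last two bounds does not depend on $w$. This is why bumps of all
widths have the same weight in $S_r$.

\subsection{Budgeting for Multiple Queries and Users}
Fix a representation $G=a_0+\sum_ka_k\psi_k$, where $\psi_k$ is a bump on $I_k$ and
$|I_k|\ge1/\sqrt B$. We may assume that $a_k>0$ for $k\ge1$. Let
$A=\sum_{k\ge1}a_k$. For each query, the analyst runs Algorithm~\ref{algo:query} at
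every user and averages the results. (If $A=0$, the answer is $a_0$.) Narrow bumps
are probed rarely, and all bumps are widened as the user's budget shrinks.

\begin{algorithm}[h]
\caption{One query at a user with remaining budget $b$}\label{algo:query}
\begin{algorithmic}[1]
\For{each $k\ge1$}
\State $w_k\gets$ the smallest number $2^j$, $j\in\mathbb Z$, that is at least
$\max(|I_k|,4/\sqrt b)$
\State $\tilde I_k\gets$ an interval of length $w_k$ containing $I_k$;\quad
$\tilde\psi_k\gets\psi_k|I_k|/w_k$;\quad $\tilde a_k\gets a_kw_k/|I_k|$
\EndFor
\State $\tilde A\gets\sum_k\tilde a_k$;\quad $\lambda\gets b/(42m\tilde A)$;\quad
$\nu_k\gets\lambda\tilde a_kw_k$ for each $k$;\quad $X\gets a_0$
\For{each distinct value $w$ among the $w_k$}
\State $N_w\gets\lceil\sum_{k:w_k=w}\nu_k\rceil$
\For{$N_w$ independent trials}
\State pick at most one $k$ with $w_k=w$, each with probability $\nu_k/N_w$
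\If{some $k$ was picked}
$X\gets X+(\tilde a_k/\nu_k)\cdot\mathrm{Probe}(\tilde\psi_k,\tilde I_k)$
\EndIf
\EndFor
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le B\le m^2$. The procedure above is a budgeting protocol, and for every $l$,
\[
\E\Big|\hat\mu_l-\frac1n\sum_iF(x_i(l))\Big|\lesssim\|F-G\|_1+\tau A.
\]
Consequently, $\Err_{\rm bud}\lesssim\Samp(F,n)+K_{1/\sqrt B}(F,\tau)$.
\end{theorem}
\begin{proof}
Consider one run of Algorithm~\ref{algo:query}, with total charge $V$. All widths are
powers of two and at least $4/\sqrt b$, and $\sqrt b\le m$. So by Lemma~\ref{lm:probe},
in every execution,
\[
V\le\sum_k\frac{2\nu_k}{w_k^2}+\sum_w\frac2{w^2}
\le\frac{\lambda\tilde A\sqrt b}2+\frac b6\le\frac b2.
\]
Thus the budget is never exhausted, whatever the data are.

Bump $k$ is probed $\nu_k$ times in expectation. Hence $\E_tX=G(t)$ and
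\[
\int\E_tV\,dt\le21\lambda\tilde A=\frac b{2m},\qquad
\int\mathrm{Var}_tX\,dt\le\sum_k\frac{10\tilde a_k^2w_k}{\nu_k}
=\frac{420\,m\tilde A^2}b\lesssim\frac{mA^2B}{b^2},
\]
where the last step uses $w_k/|I_k|\le8\sqrt{B/b}$.

Let $b_l$ be the budget of a given user before query $l$. Given the earlier
transcript, the user's value has density at most $2$. So the fraction $v=V/b_l$
spent on query $l$ has conditional mean at most $1/m$. Since $(1-v)^{-2}\le1+6v$ for
$0\le v\le1/2$,
\[
\E\,b_l^{-2}\le(1+6/m)^mB^{-2}\le e^6B^{-2}.
\]
The expected conditional variance of each user's output is therefore $O(mA^2/B)$.
Given the earlier transcript and the current values, the $n$ outputs are independent
with means $G(x_i(l))$. Thus $\E|\hat\mu_l-\frac1n\sum_iG(x_i(l))|\lesssim\tau A$.
Replacing $G$ by $F$ adds at most $2\|F-G\|_1$.
\end{proof}

\begin{remark}
The first bound only uses that each value has density at most $2$ given the
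transcript of the earlier queries. Under that condition, the users may be dependent,
and the function $F$ may be chosen adaptively for each query.
\end{remark}

\section{Lower Bounds}
\begin{theorem}\label{thm:lower}
For all $F\in L^1[0,1]$, $n,m\ge1$ and $B\ge1$,
\[
\Err_{\rm any}\gtrsim\Samp(F,n)+K_0(F,\tau)\qquad\text{and}\qquad
\Err_{\rm bud}\gtrsim K_{1/\sqrt B}(F,\tau).
\]
\end{theorem}
We perturb the uniform density in a direction that has a small effect on every
bump, and show that no protocol can reliably detect the perturbation.

\subsection{Technical Lemmas}
A \emph{perturbation} is a measurable $u:[0,1]\to[-1,1]$ with $\int u=0$. Its
\emph{primitive} is $W(t)=\int_0^tu$, extended by zero outside $[0,1]$. We call $u$ an
\emph{$r$-witness} if $|\int u\psi|\le\tau$ for every $r$-bump $\psi$.

\begin{lemma}\label{lm:dual}
$K_r(F,\tau)$ is the maximum of $\int uF$ over all $r$-witnesses $u$. The primitive of
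an $r$-witness satisfies $\osc_IW\le2\tau$ for every interval $I\subset\R$ with
$|I|\ge r$.
\end{lemma}
\begin{proof}
Every witness satisfies $\int uF\le\|F-G\|_1+\tau S_r(G)$. Conversely,
$K_r(\cdot,\tau)$ is a seminorm on $L^1$. It is at most $\|\cdot\|_1$, vanishes on
constants, and is at most $\tau$ on $r$-bumps. The Hahn--Banach theorem gives a linear
functional that is dominated by this seminorm and agrees with it at $F$. The function
$u\in L^\infty$ representing that functional is a witness.

For the second claim, let $\chi=\mathrm{sign}(W-\avg_IW)$, and take the bump with
$\psi'=(\chi-\avg_I\chi)/(2|I|)$ on $I$. Then
$-\int u\psi=\int_\R W\psi'=\frac12\osc_IW$.
\end{proof}

Fix a perturbation $u$ and a local CGP protocol. For $\theta\in[-1/2,1/2]^m$, let
$P_\theta$ be the law of the data and the transcript when $f_l=1+\theta_lu$. Define
\[
\xi_{il}:=\frac{u(x_i(l))}{1+\theta_lu(x_i(l))},\qquad
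\mathcal I_{il}(\theta):=\E_\theta\big[\E_\theta[\xi_{il}\mid Z]^2\big].
\]

\begin{lemma}\label{lm:test}
If $C_0\ge1$ and $\sum_{i,l}\mathcal I_{il}(\theta)\le C_0m$ for all $\theta$, then the
protocol has error at least $|\int uF|/(4\sqrt{C_0})$.
\end{lemma}
\begin{proof}
Each message multiplies the likelihood by a factor that involves the data and coins
of only one user. So the users remain independent given $Z$. For $i\ne j$ this gives
\[
\E_\theta\big[\E_\theta[\xi_{il}\mid Z]\,\E_\theta[\xi_{jl}\mid Z]\big]
=\E_\theta[\xi_{il}\xi_{jl}]=0.
\]
Since the $\xi_{il}$ have mean zero, every set $D$ of transcripts satisfies
\[
|\partial_{\theta_l}P_\theta(Z\in D)|
=\Big|\E_\theta\Big[\mathbf 1\{Z\in D\}\sum_i\xi_{il}\Big]\Big|
\le\frac12\Big(\sum_i\mathcal I_{il}(\theta)\Big)^{1/2}.
\]
Let $a=1/(2\sqrt{C_0})$. Averaged over $l\in[m]$ and $\theta\in[-a,a]^m$, the right side
is at most $\sqrt{C_0}/2$. Fix $l$ and the other coordinates of $\theta$ so that its
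average over $\theta_l\in[-a,a]$ obeys the same bound. The laws of $Z$ at
$\theta_l=\pm a$ then have total variation distance at most $1/2$, while the two
targets differ by $2a|\int uF|$. So the two expected errors sum to at least
$a|\int uF|$.
\end{proof}

To bound $\mathcal I_{il}$, fix $\theta$, a user $i$, and a finite partition
$\mathcal D$ of the transcripts into sets of positive probability. Let $v(x)$ be the
vector with entries $v_D(x)=P_\theta(Z\in D\mid x_i=x)^{1/2}$. The squared Hellinger
distance is at most the KL divergence, which is jointly convex. Hence CGP implies
\begin{equation}\label{eq:hell}
\|v(x)-v(x')\|^2\le B\|x-x'\|_\infty^2.
\end{equation}
For a given $l$, let
$p_D(t)=P_\theta(Z\in D\mid x_i(l)=t)=\E_\theta[v_D(x_i)^2\mid x_i(l)=t]$. By
\eqref{eq:hell} and Minkowski's inequality, $g_D:=\sqrt{p_D}$ is Lipschitz. We have
$\E_\theta[\xi_{il}\mathbf 1\{Z\in D\}]=\int up_D=-\int Wp_D'$ and
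$P_\theta(Z\in D)\ge\frac12\int p_D$. Therefore
\begin{equation}\label{eq:part}
\E_\theta\big[\E_\theta[\xi_{il}\mid\mathcal D]^2\big]
\le2\sum_{D\in\mathcal D}\frac{(\int Wp_D')^2}{\int p_D}.
\end{equation}
If $\mathcal D$ is formed by quantizing the bounded functions
$\E_\theta[\xi_{il}\mid Z]$, $l\in[m]$, more and more finely, the left side tends to
$\mathcal I_{il}(\theta)$ for every $l$. So it suffices to bound the right side
uniformly in $\mathcal D$. The following inequality is the main tool.

\begin{lemma}\label{lm:hardy}
Let $W:\R\to\R$ be bounded and vanish outside $[0,1]$, with $\osc_IW\lesssim\tau$ for
every interval $I$. Then every Lipschitz $g:[0,1]\to[0,\infty)$ satisfies
$|\int W\,(g^2)'|\lesssim\tau\|g\|_2\|g'\|_2$.
\end{lemma}

\subsection{Arbitrary Protocols}
\begin{lemma}\label{lm:any}
If $u$ is a $0$-witness, then every local CGP protocol satisfies
$\sum_l\mathcal I_{il}(\theta)\lesssim\tau^2B$.
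\end{lemma}
\begin{proof}
By \eqref{eq:hell} and Rademacher's theorem, $v$ is differentiable almost everywhere,
and $\|\sum_l\epsilon_l\partial_lv\|^2\le B$ for all $\epsilon\in\{\pm1\}^m$. Averaging
over $\epsilon$ gives $\sum_l\|\partial_lv\|^2\le B$. By the Cauchy--Schwarz inequality,
$g_D'(t)^2\le\E_\theta[(\partial_lv_D)^2\mid x_i(l)=t]$ for almost every $t$. By
Lemmas~\ref{lm:dual} and~\ref{lm:hardy}, the right side of \eqref{eq:part} is at most a
constant times
\[
\tau^2\sum_D\|g_D'\|_2^2\le2\tau^2\,\E_\theta\|\partial_lv(x_i)\|^2 .
\]
Summing over $l$ completes the proof.
\end{proof}

\subsection{Budgeting Protocols}
For a budgeting protocol, let $V_{il}\le B$ be the total charge on $x_i(l)$, and let
$c(t)=\E_\theta[V_{il}\mid x_i(l)=t]$. The next lemma says that the spending cannot be
aimed at a region much narrower than $1/\sqrt B$, and that information must be paid
for.

\begin{lemma}\label{lm:local}
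If $|t-s|\le1/(8\sqrt B)$, then $c(t)\le4c(s)$. If in addition all $p_D$ are
differentiable at $t$, then $\sum_Dp_D'(t)^2/p_D(s)\lesssim c(s)$.
\end{lemma}

Let $r=1/\sqrt B\le1$. Divide $[0,1]$ into $\lceil8/r\rceil$ equal cells $Q$, whose
length is $\delta\in[r/9,r/8]$. For a bounded function $h$, two applications of the
Cauchy--Schwarz inequality give
\[
\frac{(\int hp_D')^2}{\int p_D}\le\sum_Q\frac{(\int_Qhp_D')^2}{\int_Qp_D}
\le\sum_Q\avg_Q|h|\int_Q|h(t)|\,\frac{p_D'(t)^2}{\avg_Qp_D}\,dt.
\]
Since $1/\avg_Qp_D\le\avg_Q(1/p_D)$, Lemma~\ref{lm:local} yields
\begin{equation}\label{eq:cells}
\sum_D\frac{(\int hp_D')^2}{\int p_D}\lesssim\sum_Q(\avg_Q|h|)^2\int_Qc .
\end{equation}

\begin{lemma}\label{lm:bud}
If $u$ is a $(1/\sqrt B)$-witness, then every budgeting protocol satisfies
$\sum_l\mathcal I_{il}(\theta)\lesssim\tau^2B$.
\end{lemma}
\begin{proof}
If $I\subseteq I'$, then $\osc_IW\le2(|I'|/|I|)\osc_{I'}W$. So Lemma~\ref{lm:dual} gives
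$\osc_IW\lesssim\tau$ whenever $|I|\ge\delta$. Extend the grid of cells to $\R$, and
write $W=W_1+W_2$, where $W_1=\avg_QW$ on each cell $Q$. Then
$\avg_Q|W_2|\lesssim\tau$.

We claim that $\osc_IW_1\lesssim\tau$ for every $I$. If $|I|\ge\delta$, let $I'$ be the
smallest union of cells that covers $I$. Then $|I'|\le3|I|$, and by Jensen's
inequality,
\[
\int_I|W_1-\avg_{I'}W|\le\int_{I'}|W-\avg_{I'}W|\lesssim\tau|I|.
\]
If $|I|<\delta$, then $I$ lies in two adjacent cells. The values of $W_1$ on these
differ by $O(\tau)$, by the oscillation bound for $W$ on their union. This proves the
claim.

Now bound \eqref{eq:part} by applying Lemma~\ref{lm:hardy} to $W_1$ and
\eqref{eq:cells} to $W_2$. Lemma~\ref{lm:local} with $s=t$ gives
$\sum_Dg_D'(t)^2\lesssim c(t)$, so both parts are $O(\tau^2\int c)$. Finally,
$\int c\le2\E_\theta V_{il}$ and $\sum_lV_{il}\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
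Take an optimal witness from Lemma~\ref{lm:dual}, with $r=0$ for arbitrary protocols
and $r=1/\sqrt B$ for budgeting protocols. Lemmas~\ref{lm:any} and~\ref{lm:bud} give
$\sum_{i,l}\mathcal I_{il}\lesssim n\tau^2B=m$. By Lemma~\ref{lm:test}, the error is
$\Omega(K_r(F,\tau))$.

For the sampling term, let
$K^*(F)=\inf_G\{\|F-G\|_1+n^{-1/2}\|G-\int G\|_2\}$. Since the densities are at most
$2$, we have $\Samp(F,n)\le4K^*(F)$. The Hahn--Banach argument of Lemma~\ref{lm:dual}
gives a perturbation with $\|u\|_2\le n^{-1/2}$ and $\int uF=K^*(F)$. For it,
$\mathcal I_{il}\le\E_\theta\xi_{il}^2\le2/n$, so Lemma~\ref{lm:test} applies with
$C_0=2$.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Range Counting}
Let $F=\mathbf 1_{[0,1/2)}$, so that $t-1/2$ is the signed distance to the boundary of
the range. Here $\Samp(F,n)\asymp n^{-1/2}$.

\begin{theorem}\label{thm:range}
Let $B\ge1$ and $\tau\le1/4$. Then
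\[
\Err_{\rm bud}\asymp\frac1{\sqrt n}+\tau\log\frac1\tau+
\Big(\frac{m+\sqrt B}{nB^2}\Big)^{1/4},\qquad
\Err_{\rm any}\gtrsim\tau\log\frac1\tau,\qquad
\Err_{\rm fix}\gtrsim\tau^{2/3}.
\]
\end{theorem}
\begin{proof}
Let $r=1/\sqrt B$, and note that $\sqrt{\tau r}=(m/(nB^2))^{1/4}$.

\emph{Upper bound.} Let $G_h$ equal $1$ to the left of $1/2-h$, equal $0$ to the right
of $1/2+h$, and be linear in between. Then $\|F-G_h\|_1\le h$. The difference
$G_h-G_{2h}$ is a bump on an interval of length $4h$, so
$S_r(G_h-G_{2h})\le\max(1,r/(4h))$. Also $S_r(G_1)\le1$. For $h=2^{-J}$, telescoping
gives $S_r(G_h)\le1+J+r/h$. Choosing $h\asymp\tau+\sqrt{\tau r}$, we get
\[
K_r(F,\tau)\lesssim\tau\log(1/\tau)+\sqrt{\tau r}.
\]
For $B\le m^2$, Theorem~\ref{thm:upper} now gives the upper bound.

For $B>m^2$, run the algorithm with $\bar m=\lceil\sqrt B\rceil$ in place of $m$. This
replaces $\tau$ by $\bar\tau\le\sqrt{2r/n}$. If $\bar\tau>1/4$, then $n<32$ and the claim
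is trivial. Otherwise, the privacy error is
$O(\bar\tau\log(1/\bar\tau)+\sqrt{\bar\tau r})$, where
\[
\bar\tau\log\frac1{\bar\tau}=\bar\tau\log\frac1r+\bar\tau\log\frac r{\bar\tau}
\lesssim\frac1{\sqrt n}+\sqrt{\bar\tau r}
\qquad\text{and}\qquad\sqrt{\bar\tau r}\lesssim(nB^{3/2})^{-1/4}.
\]

\emph{Lower bounds.} Write $y=t-1/2$. First take
$u=-\frac\tau{2y}\mathbf 1\{|y|\ge\tau\}$. For a bump $\psi$ on $I$, the quotient
$|\psi(\frac12+y)-\psi(\frac12-y)|/y$ is at most $2/|I|$, and it is nonzero on a set of
$y>0$ of measure at most $|I|$. So $u$ is a $0$-witness, and Theorem~\ref{thm:lower} gives
\[
\Err_{\rm any}\gtrsim K_0(F,\tau)\ge\int uF=\frac\tau2\log\frac1{2\tau}.
\]

Next take $u=-\mathrm{sign}(y)\mathbf 1\{|y|\le h\}$ with $h\le1/2$. Then $\int uF=h$,
$\|W\|_1=h^2$ and $\|W\|_2^2\le h^3$. We use three choices of $h$.
\begin{enumerate}
\item Every $r$-bump satisfies $|\int u\psi|\le\|W\|_1/r$. So $h=\sqrt{\tau r}$ gives an
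$r$-witness, and $\Err_{\rm bud}\gtrsim\sqrt{\tau r}$.
\item By \eqref{eq:part}, \eqref{eq:cells} and $c\le B$, we have
$\mathcal I_{il}\lesssim B\|W\|_1^2/\delta\lesssim B^{3/2}h^4$. Lemma~\ref{lm:test} with
$h=\frac12(nB^{3/2})^{-1/4}$ gives $\Err_{\rm bud}\gtrsim(nB^{3/2})^{-1/4}$.
\item In a fixed allocation $c\le\rho_{il}$, so the same two inequalities give
$\mathcal I_{il}\lesssim\rho_{il}\|W\|_2^2$. Thus
$\sum_{i,l}\mathcal I_{il}\lesssim nBh^3$, and Lemma~\ref{lm:test} with
$h=\frac12\tau^{2/3}$ gives $\Err_{\rm fix}\gtrsim\tau^{2/3}$.
\end{enumerate}
The term $n^{-1/2}$ also follows from Theorem~\ref{thm:lower}.
\end{proof}

We now compare with the range counting algorithm of \cite[Section 6.2]{LY26}, using the
categorization threshold $0$ since the boundary is straight. That algorithm labels each
user as inside or outside and counts the labels. It is \emph{symmetric}: the
probability that user $i$ is mislabeled in query $l$ is the same given
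$x_i(l)=\frac12+y$ as given $x_i(l)=\frac12-y$. Indeed, reflecting the user's value and
noise flips that user's label and leaves all elimination times unchanged. The error of
such an algorithm does not vanish as $n$ grows.

\begin{theorem}\label{thm:label}
A budgeting protocol that labels users symmetrically and outputs the fraction labeled
inside has error at least $\frac14\min(1,m/B)$.
\end{theorem}
\begin{proof}
Let every $f_l$ equal $2$ on $(1/2,1]$, so that every true answer is $0$. Pick a query
$l$ whose expected charge, averaged over users, is at most $B/m$. Given
$x_i(l)=\frac12+y$, let $e_i(y)$ be the probability that $i$ is mislabeled, and let
$c_i(y)$ be the expected value of $V_{il}$. By the chain rule, the KL divergence from
this transcript law to the one given $x_i(l)=\frac12-y$ is at most $4y^2c_i(y)$.
Symmetry and Pinsker's inequality give $1-2e_i(y)\le y\sqrt{2c_i(y)}$. By concavity, the
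averages $\bar e,\bar c$ over users satisfy the same inequality, and
$2\int_0^{1/2}\bar c\le B/m$. For $h=\frac12\min(1,m/B)$, the Cauchy--Schwarz inequality
shows that the error is at least
\[
2\int_0^h\bar e\ \ge\ h-\sqrt{h^3B/(3m)}\ \ge\ h/2.\qedhere
\]
\end{proof}
The table in the introduction follows by requiring each bound in
Theorems~\ref{thm:range} and~\ref{thm:label} to be $O(1/\sqrt n)$, since the minimax
errors are non-increasing in $B$.

\subsection{Gaussian KDE}
Let $t$ be the distance to the query point, and let $F(t)=e^{-t^2/(2\beta^2)}$ with
bandwidth $1/\sqrt B\le\beta\le1$. The tent functions $(1-|t/\beta-j|)_+$ for $j\ge0$ sum
to $1$ on $[0,1]$. The product of $F$ with the $j$-th tent is at most
$2(j+2)e^{-(j-1)_+^2/2}$ times a bump on an interval of length $2\beta$. These
coefficients are summable, so $S_{1/\sqrt B}(F)=O(1)$. For $B\le m^2$,
Theorem~\ref{thm:upper} therefore gives an unbiased estimate of each KDE value with
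expected error $O(\tau)$, uniformly over these bandwidths. Calibrating the noise to the
Lipschitz constant with an even split gives error $\Theta(\tau/\beta)$.

\appendix
\section{Missing Proofs}
\subsection{Proof for Lemma~\ref{lm:equiv}}
\begin{proof}
The derivative of an $r$-bump $\psi$ on $I$ is an atom, and
$\|\Sm_r\psi\|_1\le(|I|+2r)/|I|\le3$. Hence
$\|G'\|_{H^1}+\|\Sm_rG\|_1\le4S_r(G)$.

For the converse, let $\Pi$ be linear interpolation on the grid $\kappa\mathbb Z$, where
$\kappa=1/\lceil1/r\rceil\in[r/2,r]$. Let $L_Q$ be the Lipschitz constant of $G$ on a grid
cell $Q\subseteq[0,1]$. The function $(G-\Pi G)\mathbf 1_Q$ is $2rL_Q$ times an $r$-bump,
and $\Sm_rG\ge L_Q/e$ on $Q$. So $S_r(G-\Pi G)\le4e\|\Sm_rG\|_1$.

Integrating an atomic representation of $G'$ gives a uniformly convergent series
$G=a_0+\sum a_k\psi_k$, with $\psi_k$ a bump on $I_k$. The function $\Pi\psi_k$ vanishes
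outside an interval of length $|I_k|+2r$ and is $\min(1/|I_k|,2/r)$-Lipschitz. Thus
$S_r(\Pi\psi_k)\le5$. The seminorm $S_r$ is finite, and therefore continuous, on the
finite-dimensional space of interpolants on $[0,1]$. It follows that
$S_r(\Pi G)\le5\|G'\|_{H^1}$, which proves part 1.

The identity in part 2 follows from $\|G'\|_{H^1}\le S_0(G)$ in one direction, and from
truncating the series above in the other. For the inequality, delete from a
representation all bumps on intervals shorter than $r$. Each of them has $L^1$ norm at
most $r\le\tau$, so $\|F-G\|_1$ grows by at most $\tau\sum|a_k|$.
\end{proof}

\subsection{Proof for Lemma~\ref{lm:hardy}}
\begin{proof}
By the John--Nirenberg theorem \cite{JN61}, if $\osc_IW\lesssim\tau$ for all intervals,
then $\int_I(W-\avg_IW)^2\lesssim\tau^2|I|$ for all intervals. Suppose that
$I\subseteq[0,1]$ contains $0$ or $1$. Apply this bound to the interval $I'$ obtained by
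doubling $I$ outward. Since $W$ vanishes on half of $I'$, we get
$|\avg_{I'}W|\lesssim\tau$, and hence $\int_IW^2\lesssim\tau^2|I|$.

For $k\in\mathbb Z$, let $g_k$ be $g$ clipped to $[2^k,2^{k+1}]$. Almost everywhere,
$(g^2)'=\sum_k(g_k^2)'$ and $(g')^2=\sum_k(g_k')^2$, and $g_k'=0$ outside $\{g>2^k\}$.
Let $I$ be a connected component of $\{g>2^k\}$. If $I$ contains neither $0$ nor $1$, then
$g_k=2^k$ at both of its endpoints. In that case $\int_I(g_k^2)'=0$, and we may subtract
$\avg_IW$ from $W$. In all cases,
\[
\Big|\int_IW\,(g_k^2)'\Big|\lesssim\tau\,|I|^{1/2}\,2^k\,\|g_k'\|_{L^2(I)}.
\]
Summing over $k$ and $I$ with the Cauchy--Schwarz inequality gives
\[
\Big|\int W\,(g^2)'\Big|\lesssim\tau\Big(\sum_k4^k\,|\{g>2^k\}|\Big)^{1/2}\|g'\|_2
\lesssim\tau\|g\|_2\|g'\|_2.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma~\ref{lm:local}}
\begin{proof}
Write $V=V_{il}$, and let $P_t$ be the law of $Z$ given $x_i(l)=t$. These laws are
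mutually absolutely continuous by CGP, so each $p_D$ is positive. The ratio
$L=dP_t/dP_s$ is the product of the likelihood ratios $L_j$ of the messages about
$x_i(l)$.

Suppose $0<d:=|t-s|\le1/(8\sqrt B)$, and set $\alpha=1/(2d\sqrt B)\ge4$. If message $j$
has charge $\rho_j$, then CGP at orders $\alpha$ and $\alpha+1$ gives
\[
\E_s[L_j^{\pm\alpha}\mid\text{past}]\le e^{\alpha(\alpha+1)d^2\rho_j}\le e^{\rho_j/(2B)}.
\]
Each charge is determined by the past. Iterating as in the analysis of R\'enyi filters
\cite{FZ21,LY26}, we obtain $\E_s[L^{\pm\alpha}e^{-V/(2B)}]\le1$. For
$X:=\cosh(\alpha\log L)-1\ge0$, it follows that $\E_s[(1+X)(1-V/(2B))]\le1$. Since
$V\le B$, this gives $\E_sX\le c(s)/B$.

Let $z=e^{\alpha|\log L|/4}-1$. By convexity, $|L-1|\le e^{|\log L|}-1\le4z/\alpha$. Also
$\max(z^2,z^4)\le(e^{\alpha|\log L|/2}-1)^2\le2X$. Therefore
\begin{equation}\label{eq:mom}
\E_s|L-1|^k\le2\,(8d\sqrt B)^k\,c(s)/B\qquad\text{for }k\in\{2,4\},
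\end{equation}
which also holds trivially for $d=0$. Using $L\le2+(L-1)^2$, we get
\begin{align*}
c(t)&=\E_s[LV]\le2c(s)+B\,\E_s(L-1)^2\le4c(s),\\
\E_t(L-1)^2&=\E_s[L(L-1)^2]\le6c(s)/B.
\end{align*}
Finally, let $R=dP_{t+\eta}/dP_t$ for small $\eta$. Applying \eqref{eq:mom} to the pair
$(t+\eta,t)$ gives $\E_t(R-1)^2\lesssim\eta^2c(t)$ and
$\E_t(R-1)^4\lesssim\eta^4Bc(t)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_D\frac{(p_D(t+\eta)-p_D(t))^2}{p_D(s)}
&\le\E_s[(R-1)^2L^2]=\E_t[(R-1)^2L]\\
&\le\E_t(R-1)^2+\big(\E_t(R-1)^4\;\E_t(L-1)^2\big)^{1/2}\lesssim\eta^2c(s).
\end{align*}
Divide by $\eta^2$ and let $\eta\to0$.
\end{proof}

\end{document}
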